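\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dist}{dist}

\title{Convex hulls of Cantor sets with prescribed facial dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The convex hull of a finite set has faces of every dimension up to its own. Very little of this survives when the finite set is replaced by a Cantor set. We show that a finite increasing sequence of positive integers lists the positive facial dimensions of the convex hull of some Cantor set if and only if it begins with $1$. In particular, every $\R^n$ contains a Cantor set whose convex hull has interior points but no proper faces other than points and segments. If the Cantor set is required to be exactly the set of extreme points, the sequence must begin with $1,2$. No further dimension is forced: for every $n\ge3$ we construct a convex body in $\R^n$ whose extreme points form a Cantor set and whose proper faces have dimension at most two.
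\end{abstract}

\section{Introduction}

A convex body with finitely many extreme points has faces of all dimensions. For general convex bodies there is no restriction at all: Roshchina, Sang and Yost \cite{RSY} proved that the dimensions of the faces can be prescribed arbitrarily. In dimension three and higher their construction ends by adding a Euclidean ball, and the extreme points of the result fill an open piece of the boundary. The same paper proposes the study of convex sets whose extreme points form a fractal, and gives two three-dimensional examples, both with two-dimensional faces. This suggests asking how far the realisation theorem can be pushed in the fractal direction. Which facial dimensions are possible when the set is generated by a totally disconnected compact set?

A \emph{face} of a compact convex set $K\subset\R^n$ is a convex subset $F\subset K$ that contains every segment of $K$ whose relative interior it meets. The faces of dimension zero are the extreme points, and we write $\ext K$ for the set of these. As in \cite{RSY}, the \emph{pattern} of $K$ is the increasing sequence $(d_1,\dots,d_k)$ of the positive dimensions of its faces, so that $d_k=\dim K$. A \emph{Cantor set} is a nonempty compact totally disconnected set without isolated points. Standard facts about faces, support functions and subdifferentials can be found in \cite{Rockafellar,Schneider}.

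The theorem of \cite{RSY} has since been strengthened in other directions. Roshchina and Tun\c{c}el \cite{RT} realise every pattern by convex quadratic inequalities, and Ma and Sun \cite{MaSun} prescribe the patterns of a body and of its polar at the same time. On the topological side, Collier \cite{Collier} determined which subsets of a zero-dimensional compact metric space can be embedded as the extreme points of a convex body; his theorem does not prescribe the dimensions of the faces. We are not aware of an earlier example of a convex body without facets that is the convex hull of a Cantor set.

The question has two versions, because $\ext K$ need not be closed. We may ask that $K=\conv X$ for a Cantor set $X$, or that $\ext K$ itself be a Cantor set. Theorem~\ref{thm:hull} settles the first version: the only restriction is $d_1=1$. Theorem~\ref{thm:ext} shows that the second version also forces $d_2=2$, and that the pattern $(1,2,n)$ does occur for every $n\ge3$.

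Three dimensions already show the difference. Of the four patterns of convex bodies in $\R^3$, the patterns $(3)$ and $(2,3)$ require a curve of extreme points. The pattern $(1,3)$ is realised by the convex hull of a Cantor set, but some points of that set will not be extreme. The pattern $(1,2,3)$ is possible in both versions. The first body without facets whose extreme points form a Cantor set appears in $\R^4$.

\section{Main Result}

We begin with the complete list of patterns of convex hulls of Cantor sets.

\begin{theorem}\label{thm:hull}
Let $d=(d_1,\dots,d_k)$ be an increasing sequence of positive integers. There is a Cantor set in $\R^{d_k}$ whose convex hull has pattern $d$ if and only if $d_1=1$.
\end{theorem}

The proof uses a family of probability measures on the line which have pairwise disjoint supports and yet depend very regularly on a parameter. Continuous families of this kind are familiar from Milutin's lemma on averaging operators (see \cite{Ditor}). We need the following explicit form.

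Let $P$ be a compact metric space. For each $j\ge1$ let $\theta_{j,0},\dots,\theta_{j,N_j}$ be a continuous partition of unity on $P$ whose supports have diameter at most $1/j$. Given numbers $\eps_j>0$, define for $p\in P$ the random variable
$$
T_p=\sum_{j\ge1}\xi_j\alpha_j\eps_j .
$$
Here the $\xi_j$ are fair random signs, $\alpha_j$ takes the value $m$ with probability $\theta_{j,m}(p)$, and all these variables are independent.

\begin{lemma}\label{lem:random}
If the $\eps_j$ decrease sufficiently fast, then the following hold.
\begin{itemize}
\item[(a)] There are a compact totally disconnected set $A\subset[-\frac14,\frac14]$ and a continuous map $\pi:A\to P$ such that the law of $T_p$ is supported in $\pi^{-1}(p)$. If $p$ lies outside the supports of all $\theta_{j,m}$ with $m\ne0$, then $\pi^{-1}(p)=\{0\}$.
\item[(b)] There is a uniformly convergent expansion
$$
\E|s-T_p|-|s|=\sum_{j\ge1}\ \sum_{\substack{m_1,\dots,m_j\\ m_j\ne0}}
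c_{m_1\dots m_j}(s)\,\theta_{1,m_1}(p)\cdots\theta_{j,m_j}(p),
$$
where $c_{m_1\dots m_j}$ is continuous, vanishes for $|s|\ge\frac14$, and is bounded in absolute value by $N_j\eps_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume that $\sum_jN_j\eps_j\le\frac14$ and $\sum_{l>j}N_l\eps_l<\eps_j/2$ for all $j$. A sum $\sum_j\pm m_j\eps_j$ with integers $0\le m_j\le N_j$ then determines its digits, and does so continuously. Let $A$ consist of the sums for which the supports of the functions $\theta_{j,m_j}$, $j\ge1$, have a common point. This point is unique, and we take it as the value of $\pi$. The admissible digit sequences form a closed subset of a product of finite sets, and the $j$th digit determines the point to within $1/j$. This gives (a).

For (b), let $T_p^{(j)}$ be the $j$th partial sum. Expand $\E|s-T^{(j)}_p|-\E|s-T^{(j-1)}_p|$ by conditioning on $\alpha_1=m_1,\dots,\alpha_j=m_j$. The resulting coefficient is at most $m_j\eps_j$ in absolute value. It vanishes for $|s|\ge\frac14$ because $\xi_j$ has mean zero. Now sum over $j$.
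\end{proof}

We build the set in Theorem~\ref{thm:hull} from its parallel slices. If the slices are strictly convex, the proper faces have dimension at most one. If in addition the support function of the slice is piecewise linear in the height, the extreme points lie in finitely many slices. We use Lemma~\ref{lem:random} to spread each of these slices over many heights, so that no two extreme points remain at the same height. Faces of higher dimension come from a few flat spots in the slices.

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
The relative boundary of a face of dimension $d_1$ consists of extreme points. If $d_1\ge2$, it is a nontrivial connected set, and it lies in every compact set with the given convex hull. So $d_1=1$ is necessary.

Now let $d_1=1$ and $n=d_k$. It suffices to find a compact totally disconnected set $X_0$ whose convex hull $K$ has pattern $d$. Indeed, we can attach to the $j$th isolated point of $X_0$ a Cantor subset of $K$ that contains it and has diameter less than $1/j$. The union is compact and has no isolated points, and it is zero-dimensional as a countable union of closed zero-dimensional sets. A segment and a triangle settle the cases $n\le2$, so let $n\ge3$.

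\smallskip
\emph{The initial slices.} Write points of $\R^n$ as $(s,x)\in\R\times\R^{n-1}$, and let $S$ be the unit sphere of $\R^{n-1}$. For $1<i<k$ choose distinct points $z_i\in S$ and subspaces $E_i\subset z_i^\perp$ of dimension $d_i-1$, with orthogonal projections $Q_i$. Put
$$
\Phi_i(z)=\bigl(Q_iz,\ |z|-\langle z,z_i\rangle\bigr)\in E_i\times\R,\qquad r_i(z)=|\Phi_i(z)|.
$$
The function $r_i$ is convex and $r_i(z)\le3|z|$. On $S$ it vanishes only at $z_i$ and is smooth elsewhere.

Let $L=4k$ and $s_i=4i-1$. Let $q$ be the piecewise linear function on $[0,L]$ that interpolates $s(L-s)$ at the even integers, and set
$$
\Psi_0(s,z)=q(s)|z|+\sum_i\bigl(1-|s-s_i|\bigr)_+\,r_i(z).
$$
The \emph{knots} are the numbers $s_i$ and the even integers in $(0,L)$. At a knot $a$ the slope of $\Psi_0(\cdot,z)$ drops by $2w_a(z)\ge0$, where
$$
w_{s_i}(z)=r_i(z),\qquad w_{s_i\pm1}(z)=2|z|-\tfrac12r_i(z),
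$$
and $w_a(z)=2|z|$ at all other knots.

\smallskip
\emph{Spreading the knots.} We apply Lemma~\ref{lem:random} once for each knot $a$, with a space $P_a$ and a parameter $p_a(z)\in P_a$ assigned to $z\in S$.

For even $a$, take $P_a=S$, $p_a(z)=z$ and smooth partitions of unity. If $a=s_i\pm1$, we require in addition that each $\theta_{j,0}$ equals $1$ near $z_i$.

For $a=s_i$, let $P_a$ be the product of $S$ and the unit sphere of $E_i\times\R$, and let $p_a(z)=(z,\Phi_i(z)/r_i(z))$ for $z\ne z_i$. Here we use products of smooth partitions of unity on the two factors, the members of the first being constant near $z_i$.

Denote the resulting objects by $T^a$, $A_a$ and $\pi_a$. For $z\in S$ define
\begin{equation}\label{eq:Psi}
\Psi(s,z)=\Psi_0(s,z)-\sum_a w_a(z)\Bigl(\E\bigl|s-a-T^a_{p_a(z)}\bigr|-|s-a|\Bigr),
\end{equation}
where a term with $w_a(z)=0$ is zero. Extend $\Psi$ to be positively homogeneous in $z$. Since $\Psi_0+\sum_aw_a|s-a|$ is affine in $s$, the function $\Psi$ is concave in $s$.

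We check that it can be made convex in $z$. Say that $f$ is \emph{controlled} by $g$ if $\Lambda g\pm f$ are both convex for some $\Lambda>0$. A positively homogeneous function that is smooth on $S$ is controlled by $|z|$. By Lemma~\ref{lem:random}(b), the term of \eqref{eq:Psi} belonging to $a$ is a series in the homogeneous extensions of the functions
\begin{equation}\label{eq:terms}
w_a\cdot(\theta_{1,m_1}\cdots\theta_{j,m_j})\circ p_a,\qquad m_j\ne0.
\end{equation}
For even $a$ these functions are smooth on $S$; when $a=s_i\pm1$ this is because they vanish near $z_i$.

For $a=s_i$ they have the form $\theta\cdot(H\circ\Phi_i)$, where $H$ is positively homogeneous and smooth away from the origin, and $\theta$ is smooth on $S$ and constant near $z_i$. Such a function differs from $\theta(z_i)\,H\circ\Phi_i$ by a function smooth on $S$. For large $\Lambda$, the functions
$$
(v,\sigma)\mapsto\Lambda\bigl(|(v,\sigma)|+\sigma\bigr)\pm H(v,\sigma)
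$$
are convex, and nondecreasing in $\sigma\ge0$. Their compositions with $\Phi_i$ are therefore convex, so \eqref{eq:terms} is controlled by $|z|+r_i(z)$. By the chain rule, the gradients of \eqref{eq:terms} and of $r_i$ are the values at $p_a(z)$ of continuous functions on $P_a$.

None of the functions \eqref{eq:terms} depends on the numbers $\eps_j$. The term belonging to $a$ is present only for $|s-a|\le\frac14$. There $q(s)\ge1$, and for $a=s_i$ the coefficient of $r_i$ in $\Psi_0$ is at least $\frac34$. Hence, if the $\eps_j$ decrease sufficiently fast, $\Psi(s,z)-\frac12q(s)|z|$ is convex in $z$ for every $s$, and the series of gradients converge uniformly on the spaces $P_a$. Fix such a choice and let
$$
K=\{(s,x)\,|\,0\le s\le L,\ \langle x,z\rangle\le\Psi(s,z)\ \text{for all }z\}.
$$
This is a convex body, and its slice at height $s$ has support function $\Psi(s,\cdot)$. The slices at heights $0$ and $L$ are points. The function $\Psi(s,\cdot)$ is differentiable at $z\in S$ unless
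\begin{equation}\label{eq:special}
z=z_i\quad\text{and}\quad|s-s_i|<1\quad\text{for some }i.
\end{equation}

\smallskip
\emph{The faces.} A functional $ys+\langle x,z\rangle$ with $z\in S$ exposes the face
\begin{equation}\label{eq:face}
\{(s,x)\,|\,s\in\Delta,\ x\in\partial_z\Psi(s,z)\},
\end{equation}
where $\Delta$ is the set of maximisers of $ys+\Psi(s,z)$. If no $s\in\Delta$ satisfies \eqref{eq:special}, this face projects injectively to the $s$-axis, so it has dimension at most one.

We have $\Psi(s,z_i)=q(s)$ on a neighbourhood of $[s_i-1,s_i+1]$. Thus the only remaining case is $z=z_i$ and $\Delta=[s_i-1,s_i+1]$. Call this face $F_i$. The terms of \eqref{eq:Psi} with $a=s_i\pm1$ have zero gradient at $z_i$. Taking directional derivatives at $z_i$, we find that the slice of $F_i$ at height $s$ is the translate by $q(s)z_i$ of the subset of $E_i$ with support function
$$
v\mapsto|v|\Bigl(1-\E\bigl|s-s_i-T^{s_i}_{(z_i,(v/|v|,0))}\bigr|\Bigr),\qquad v\in E_i\setminus\{0\}.
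$$
This function is differentiable, positive for $|s-s_i|<1$, and zero for $|s-s_i|=1$. Since $q$ is affine on $\Delta$, we get $\dim F_i=\dim E_i+1=d_i$. The argument used for \eqref{eq:face}, applied to $F_i$, shows that its proper faces have dimension at most one.

Every proper face of $K$ is a face of an exposed one. So the $F_i$ are the only proper faces of dimension greater than one.

\smallskip
\emph{The extreme points.} Let $(s,x)$ be an exposed point with $0<s<L$. In \eqref{eq:face} we then have $\Delta=\{s\}$, so $\Psi(\cdot,z)$ is not affine near $s$. By Lemma~\ref{lem:random}(a) there is a knot $a$ with
$$
w_a(z)>0,\qquad s-a\in A_a,\qquad p_a(z)=\pi_a(s-a).
$$
Moreover $x=\nabla_z\Psi(s,z)$. Express this gradient through $s$ and $p_a(z)$, and substitute $\pi_a(s-a)$ for $p_a(z)$. This gives $x$ as a continuous function of $s\in a+A_a$. The only term for which continuity needs comment is $(1-|s-s_i|)_+\nabla r_i(z)$ when $a=s_i\pm1$. There $\nabla r_i$ is bounded, and $\pi_a(s-a)=z_i$ only for $s=a$, where the first factor vanishes.

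The exposed points therefore lie in the graph of a continuous map on the compact totally disconnected set $\{0,L\}\cup\bigcup_a(a+A_a)$. Their closure $X_0$ is totally disconnected, and $K=\conv X_0$ by Straszewicz's theorem. By the first paragraph of the proof $K$ has one-dimensional faces, so its pattern is $d$.
\end{proof}

\section{Fractal sets of extreme points}

The sets above may have limits of extreme points in the interior of their edges. If we forbid this, exactly one more dimension is forced.

\begin{theorem}\label{thm:ext}
\begin{itemize}
\item[(a)] If $K$ is a compact convex set with $\dim K\ge2$, and $\ext K$ is closed and totally disconnected, then the pattern of $K$ begins with $1,2$.
\item[(b)] For every $n\ge3$ there is a convex body $K\subset\R^n$ with pattern $(1,2,n)$ such that $\ext K$ is a Cantor set.
\end{itemize}
\end{theorem}

Part (a) is a short continuity argument. For part (b) we approximate the support function of $K$ by maxima of finitely many functions on the unit sphere $M\subset\R^n$.

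A \emph{system} is a cyclically ordered list $g_0,\dots,g_N$, $N\ge1$, of $C^{1,1}$ functions on $M$, each of which satisfies
\begin{equation}\label{eq:bound}
\|g-1\|_\infty+\|\operatorname{Hess}g\|_\infty<\tfrac12 .
\end{equation}
A member of the system is \emph{active} at $u$ if it attains $\max_jg_j(u)$, and its \emph{cell} is the set of points at which it is active. The system is \emph{good at $u$} if the differentials of the members active at $u$ are distinct and, when there are three or more, are the consecutive vertices of a planar convex polygon in the given cyclic order. It is \emph{good} if this holds at every point.

We need good systems with small cells. By Lebesgue's covering theorem such a system has points with at least $n$ active members, so for $n\ge4$ goodness is a nongeneric condition which has to be preserved exactly. To divide a cell, we replace its vertex in each polygon by a short convex chain. We then let new vertices travel along this chain, entering at one end and leaving at the other. The next lemma supplies the chain.

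Fix a good system and put
$$
f_j=g_j-g_0,\qquad f=\max_{j\ge1}f_j,\qquad C=\{f\le0\},\qquad B=\{f=0\}.
$$
Thus $C$ is the cell of $g_0$. For $u\in B$ let $I(u)=\{j\ge1\,|\,f_j(u)=0\}$, with least element $p(u)$ and greatest element $q(u)$. Let $J=\{u\in B\,|\,p(u)<q(u)\}$. The distance to the empty set is taken to be $1$.

\begin{lemma}\label{lem:chain}
There are $c>0$ and $C^{1,1}$ functions $\eta_1,\dots,\eta_N$ on $M$ with the following properties.
\begin{itemize}
\item[(a)] For $u\in C$ the sequence $\eta_a(u)$ is nonpositive, attains its maximum on an interval of indices, and is strictly monotone on either side of this interval. If $u\in B$, the maximum is $0$ and the interval is $[p(u),q(u)]$. If $u\in C\setminus B$, the interval contains at most two indices.
\item[(b)] For $u\in J$ and $0<\eps<c$, the covectors $df_j(u)$, $j\in I(u)$, in increasing order of $j$, followed by $\eps\,d\eta_{q(u)}(u),\dots,\eps\,d\eta_{p(u)}(u)$, are the consecutive vertices of a convex polygon.
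\item[(c)] Outside $C$ we have $f\ge c\dist(\cdot,C)$. At the points of $C$ where at least two of $f_1,\dots,f_N$ equal $f$, we have $f\le-c\dist(\cdot,J)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $u\in B$ the origin is a vertex of the segment or polygon
$$
P_u=\conv\bigl(\{0\}\cup\{df_j(u)\,|\,j\in I(u)\}\bigr).
$$
A partition of unity therefore gives a smooth vector field $V$ such that $df_j(V)<0$ at $u$ whenever $u\in B$ and $j\in I(u)$. For $u\in J$ let $\Pi_u$ be the plane of $P_u$. The compact sets $S_a=\{u\in B\,|\,p(u)\le a<q(u)\}$ cover $J$.

\smallskip
\emph{Local coordinates.} Fix $u_0\in B$, and write $p_0=p(u_0)$, $q_0=q(u_0)$. Take coordinates $(x,y,w)\in\R\times\R\times\R^{n-3}$ on a small box centred at $u_0$, with $V=\partial/\partial y$. For $j\in I(u_0)$ the set $\{f_j\le0\}$ has the form $\{y\ge b_j(x,w)\}$, with $b_j$ of class $C^{1,1}$. Hence $C=\{y\ge b\}$ and $B=\{y=b\}$, where $b=\max b_j$.

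Where $f_j=0$, the covector $db_j-dy$ is a positive multiple of $df_j$. By goodness, the covectors $db_j(0)$ are distinct and lie in order on a line. After a linear change of $(x,w)$ we may assume that $\partial b_j/\partial x$ increases strictly with $j$. For the remaining integers $a\in[p_0,q_0]$ put $b_a=m_ax-1$, choosing the slopes $m_a$ to maintain this order. Shrink the box so that these additional functions are below $b$, and the ranges of all the $\partial b_a/\partial x$ lie in disjoint compact intervals.

For $p_0\le a<q_0$ the function $\max_{j>a}b_j-\max_{j\le a}b_j$ increases in $x$ at a rate bounded away from zero. After shrinking the range of $w$, it has a unique zero $x=\phi_a(w)$, which is continuous in $w$. For $u\in B$ we have
$$
p(u)\le a\iff x\le\phi_a(w),\qquad q(u)>a\iff x\ge\phi_a(w).
$$
In particular $\phi_{a-1}\le\phi_a$, where we put $\phi_{p_0-1}=-\infty$ and $\phi_{q_0}=+\infty$.

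The set $S_a$ is the graph of $w\mapsto(\phi_a(w),b(\phi_a(w),w))$. This map is a continuous selection from the finitely many $C^{1,1}$ maps that solve $y=b_j=b_l$, with $j\le a<l$ in $I(u_0)$. If the graph of one of them passes through $u\in S_a$, then $j,l\in I(u)$, so its tangent space there is the annihilator of $\Pi_u$. The selection is therefore $C^1$. Its derivative is a continuous selection from finitely many Lipschitz maps, and so is Lipschitz. Thus $S_a$ is a $C^{1,1}$ graph with conormal plane $\Pi_u$ at $u$.

\smallskip
\emph{Proof of (c).} By compactness it suffices to prove the two inequalities near $B$ and near $J$ respectively. The first follows by moving along $V$.

For the second, let $u_0\in J$, and suppose that $f_j(u)=f_l(u)=f(u)$ at a point $u\in C$ near $u_0$, with $j\le a<l$. Let $f'$ and $f''$ be the maxima of the $f_i$, $i\in I(u_0)$, over $i\le a$ and over $i>a$. Both equal $f(u)$ at $u$, and both vanish at the point $u'\in S_a$ with the same $w$ as $u$. Integrating along the segment from $u'$ to $u$ gives
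$$
\zeta'(u-u')=\zeta''(u-u')=f(u).
$$
Here $\zeta'$ and $\zeta''$ are close to the convex hulls of the $df_i(u_0)$ with $i\le a$ and with $i>a$ respectively. Since the slopes are ordered, the restrictions of $\zeta'$ and $\zeta''$ to the $(x,y)$-plane are uniformly linearly independent. Hence $|u-u'|$ is at most a constant times $|f(u)|$.

\smallskip
\emph{The local chain.} For $p_0\le a<q_0$, add to $b_a$ the $C^{1,1}$ function of $w$ that makes it agree with $b$ at $x=\phi_a(w)$, and call the result $\tilde b_a$. Put $\tilde b_a=b_{q_0}-(a-q_0)$ for $a\ge q_0$, and $\tilde b_a=\tilde b_{p_0}-(p_0-a)$ for $a<p_0$.

Let $p_0\le a\le q_0$. If $\phi_{a-1}(w)<\phi_a(w)$, then $b=b_a$ between these two values of $x$, and nothing has been added at this $w$. So in every case $\tilde b_a=b$ for $\phi_{a-1}(w)\le x\le\phi_a(w)$.

Put $e_a=b-\tilde b_a$. For $p_0\le a<q_0$ the difference $e_{a+1}-e_a$ vanishes at $x=\phi_a(w)$. It therefore equals $\phi_a(w)-x$ times a factor lying between two positive constants. Since $\phi_a$ is nondecreasing in $a$, there is $c_1>0$ such that at every $u\in B$ in the box
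\begin{equation}\label{eq:e}
\begin{aligned}
e_a&>e_{a+1}&&\text{for }a<p(u),\\
e_a&=0&&\text{for }p(u)\le a\le q(u),\\
e_{a+1}&>(1+c_1)e_a&&\text{for }a\ge q(u).
\end{aligned}
\end{equation}

Now let $u\in J$ and $p(u)\le a\le q(u)$. At least one of $S_{a-1}$ and $S_a$ passes through $u$, and $\tilde b_a-y$ vanishes on it. So the differential $\xi_a$ of $\tilde b_a-y$ at $u$ lies in $\Pi_u$. A covector in $\Pi_u$ is determined by its $x$ and $y$ components, which for $\xi_a$ are $\partial b_a/\partial x$ and $-1$. We conclude that
\begin{equation}\label{eq:xi}
\begin{gathered}
\xi_{p(u)},\dots,\xi_{q(u)}\text{ are distinct and in order on the line }\{\xi\in\Pi_u\,|\,\xi(V)=-1\},\\
\text{and }\xi_j\text{ is a positive multiple of }df_j(u)\text{ for }j\in I(u).
\end{gathered}
\end{equation}

\smallskip
\emph{Gluing.} Cover $B$ by finitely many boxes. For small $\tau$ the flow of $V$ identifies $B\times(-\tau,\tau)$ with a neighbourhood $W$ of $B$, and the flow time $t$ equals $y-b$ in each box. Normalising bump functions of $(x,w)$, we get a smooth partition of unity on $W$ that is constant along flow lines. Use it to glue the functions $\tilde b_a-y$ into $C^{1,1}$ functions
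$$
\beta_a=-t-e_a\quad\text{on }W.
$$
The new functions $e_a$ are constant along flow lines and satisfy \eqref{eq:e}. The covectors $\xi_a=d\beta_a(u)$ satisfy \eqref{eq:xi}. Indeed, the local functions concerned vanish at $u$, so these covectors are convex combinations of the local ones, with weights independent of $a$.

Let $\kappa:M\to[0,1]$ be smooth, supported in $W$, and equal to $1$ near $B$. For a small $\lambda\in(0,\frac12)$ put $\mu_1=1$, $\mu_{a+1}=\mu_a+\lambda^a$, and
$$
\eta_a=\frac{\kappa\beta_a-(1-\kappa)}{\mu_a}.
$$

\smallskip
\emph{Proof of (a).} On $C$ we have $\eta_a=-(\sigma+\kappa e_a)/\mu_a$, where $\sigma=\kappa t+1-\kappa$ is nonnegative and vanishes exactly on $B$. Where $\kappa=0$, the sequence $\eta_a$ is strictly increasing. Elsewhere $\eta_{a+1}-\eta_a$ has the sign of $\sigma-\kappa\nu_a$, with
$$
\nu_a=\mu_a\lambda^{-a}(e_{a+1}-e_a)-e_a .
$$
Let $p,q$ refer to the point of $B$ on the same flow line. By \eqref{eq:e}, $\nu_a<0$ for $a<p$, $\nu_a=0$ for $p\le a<q$, and $\nu_q>0$ if $q<N$. For $q\le a\le N-2$ and $\lambda<c_1/3$,
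$$
\nu_a\le2\lambda^{-a}e_{a+1}<(c_1\lambda^{-a-1}-1)e_{a+1}\le\nu_{a+1}.
$$
This proves (a).

\smallskip
\emph{Proof of (b).} The distance $|\xi_{a+1}-\xi_a|$ is continuous and positive on $S_a$. So for small $\lambda$ the numbers $\lambda^a/|\xi_{a+1}-\xi_a|$, $p(u)\le a<q(u)$, decrease strictly with $a$ at every $u\in J$.

The cone spanned by $P_u$ has extreme rays through $\xi_{p(u)}$ and $\xi_{q(u)}$. On this cone let $\mu$ be the function that satisfies $\mu(\xi_a)=\mu_a$ and is linear between the rays through consecutive $\xi_a$. By the choice of $\lambda$, it is concave and has a break along each intermediate ray. The numbers $\mu(df_j(u))\ge-df_j(V)$, $j\in I(u)$, are bounded away from zero uniformly in $u$. For $\eps$ below this bound, $P_u\cap\{\mu\ge\eps\}$ is a convex polygon with vertices $df_j(u)$ and $\eps\xi_a/\mu_a=\eps\,d\eta_a(u)$, in the stated order.
\end{proof}

We can now cut one cell into thin layers.

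\begin{lemma}\label{lem:slice}
Let $g_0,\dots,g_N$ be a good system, let $\rho$ be a smooth function on $M$, and let $\delta>0$. One can replace $g_0$ by finitely many functions $\delta$-close to it in $C^1$, and change the other members by less than $\delta$ in $C^1$, so that the new system is good and $\rho$ oscillates by less than $\delta$ on the cell of each function replacing $g_0$.
\end{lemma}

\begin{proof}
Extend the sequence of Lemma~\ref{lem:chain} by $\eta_a=\eta_1-(1-a)$ for $a<1$ and $\eta_a=\eta_N-(a-N)$ for $a>N$. Define a $C^{1,1}$ function on $\R\times M$ by
$$
\eta(a+t,u)=\cos^2(\pi t/2)\,\eta_a(u)+\sin^2(\pi t/2)\,\eta_{a+1}(u),\qquad a\in\Z,\ 0\le t\le1.
$$
Take $R>(N+1)/\delta$ and put
$$
\chi_m(u)=\eta\bigl(m+R\rho(u),u\bigr),\qquad\chi=\max_m\chi_m.
$$
Here $m$ runs over the finitely many integers for which $m+R\rho$ takes a value in $[0,N+1]$. Replace $g_0$ by the functions $g_0+\eps\chi_m$, listed after $g_N$ in decreasing order of $m$. For small $\eps>0$ they satisfy \eqref{eq:bound} and are close to $g_0$.

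By Lemma~\ref{lem:chain}(a), for $u\in C$ the function $\eta(\cdot,u)$ attains its maximum on a subinterval of $[1,N]$ and is strictly monotone on either side. This subinterval has length at least one if $u\in J$, and at most one if $u\in C\setminus J$. The numbers $\chi_m(u)$ sample $\eta(\cdot,u)$ at unit spacing. Consequently $\chi\le0$ on $C$ and $\chi=0$ on $J$. On $C\setminus J$ at most two of the $\chi_m$ equal $\chi$. Also, $\chi_m(u)=\chi(u)$ with $u\in C$ implies
\begin{equation}\label{eq:thin}
0\le m+R\rho(u)\le N+1.
\end{equation}

Since $\chi$ is Lipschitz, Lemma~\ref{lem:chain}(c) shows that for small $\eps$ there are three cases.

Outside $C$ we have $\eps\chi<f$. No new function is active, and the system is good there as before. In particular, by \eqref{eq:thin}, $\rho$ oscillates by less than $\delta$ on each new cell.

On $C\setminus J$ we have $\eps\chi>f$ wherever two of $f_1,\dots,f_N$ equal $f$. So at most one old function and at most two new ones are active.

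At $u\in J$ the active functions are the $g_j$ with $j\in I(u)$ and the new ones with $p(u)\le m+R\rho(u)\le q(u)$. For these $m$ the derivative of $\eta$ in its first variable vanishes at $(m+R\rho(u),u)$. If $R\rho(u)$ is an integer, the covectors $\eps\,d\chi_m(u)$ are therefore the vertices $\eps\,d\eta_a(u)$ of the polygon in Lemma~\ref{lem:chain}(b). Otherwise they consist of one interior point from each edge joining two of these vertices. In both cases they and the $df_j(u)$ are the consecutive vertices of a convex polygon, so the system is good at $u$.

The new system is thus good on the compact set $Z$ of points with four or more active members. Any two or three vertices of a polygon are affinely independent, so the system is also good on the closure of an open set $U\supset Z$. Choose an open set $U'\supset Z$ with closure in $U$. Consider $C^1$-small perturbations that vanish on $U'$. They preserve goodness on $\overline U$, and they leave at most three members active at each point outside $U'$.

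By one such perturbation we make all members smooth near $M\setminus U$: average each over small rotations and interpolate with a fixed cutoff function. Averaging does not increase the norms in \eqref{eq:bound}, and the error caused by the cutoff tends to zero, so \eqref{eq:bound} is kept. By a second perturbation we add small constants to the members near $M\setminus U$. By Sard's theorem these constants can be chosen so that any two or three members that agree at a point of $M\setminus U$ have affinely independent differentials there. The system is now good. Small perturbations keep each cell in a prescribed neighbourhood of the old one, so the bound on the oscillation persists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
(a) As in Theorem~\ref{thm:hull}, we have $d_1=1$. Let $F$ be a face of dimension $d_2$, and let $U$ be the set of nonextreme points of its relative boundary. This set is nonempty and relatively open, and each $x\in U$ lies in the relative interior of a unique edge. If $x_j\to x$ in $U$ and the endpoints of the corresponding edges converge to $a$ and $b$, then $a$ and $b$ are extreme and $x\in(a,b)$. So the pair of endpoints depends continuously on $x$. Since $\ext K$ is totally disconnected, this pair is locally constant. An open subset of the relative boundary of $F$ then lies in a segment, which gives $d_2=2$.

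(b) Extend functions on $M$ by positive homogeneity and write $\nabla g$ for the gradient in $\R^n$. The gradients of the members active at $u$ are a translate of their differentials.

Start from the good system consisting of the constants $1$ and $\frac34$. Given a good system, apply Lemma~\ref{lem:slice} to each of its members in turn, with $\rho$ the first coordinate function. Then do the same with each of the other coordinates. If each step is small enough, it keeps the bounds on oscillation obtained earlier. In this way we construct good systems $G_1,G_2,\dots$ such that the cells of $G_j$ have diameter less than $1/j$. Every member of $G_{j+1}$ has a parent in $G_j$, to which it is as close in $C^1$ as we wish, and every member of $G_j$ has a child.

The required closeness is chosen as follows. By compactness there is $\gamma_j\in(0,1/j)$ such that, at every point, each active gradient of $G_j$ is at distance at least $5\gamma_j$ from the convex hull of the other active gradients, if there are any. Again by compactness, there is $\eps_j\in(0,\gamma_j)$ with the following property. For every $u\in M$, the members of $G_j$ that are within $2\eps_j$ of the maximum at $u$ are all active at some point $u'$ with
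$$
|u-u'|\le1/j,\qquad|\nabla g(u)-\nabla g(u')|\le\gamma_j\quad\text{for all }g\in G_j.
$$
We require that all descendants of a member of $G_j$ stay within $\eps_j$ of it on $M$, in both value and gradient.

Let $\Omega$ be the compact totally disconnected space of infinite lines of descent. Each $\omega\in\Omega$ has a limit $g_\omega$ in $C^1$, which depends continuously on $\omega$. Put $h=\max_\omega g_\omega$. By \eqref{eq:bound} the function $h(u)-\frac12|u|$ is convex. So $h$ is the support function of a convex body $K$ that has a ball as a Minkowski summand, and every boundary point of $K$ has a unique outer unit normal. The set
$$
Y=\{(u,\omega)\in M\times\Omega\,|\,g_\omega(u)=h(u)\}
$$
is compact, and the face of $K$ exposed by $u$ is
$$
F(u)=\conv\{\nabla g_\omega(u)\,|\,(u,\omega)\in Y\}.
$$

Fix $u$ and $j$. The ancestors in $G_j$ of all $\omega$ with $(u,\omega)\in Y$ are within $2\eps_j$ of the maximum at $u$. They are therefore active at a common point $u'$ with $|u-u'|\le1/j$, and their gradients at $u'$ are within $2\gamma_j$ of the corresponding $\nabla g_\omega(u)$. This has three consequences.

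First, $F(u)$ lies within $2\gamma_j$ of a two-dimensional affine plane for every $j$. Hence all proper faces of $K$ have dimension at most two.

Second, take finitely many distinct $\omega$ with $(u,\omega)\in Y$, and a $j$ for which their ancestors are distinct. Each of the points $\nabla g_\omega(u)$ is at distance at least $\gamma_j$ from the convex hull of the others. So all the points $\nabla g_\omega(u)$ with $(u,\omega)\in Y$ are distinct and extreme in $F(u)$. Since normals are unique, $(u,\omega)\mapsto\nabla g_\omega(u)$ is a homeomorphism of $Y$ onto $\ext K$.

Third, if $(u,\omega)$ and $(v,\omega)$ both lie in $Y$, then $|u-v|\le3/j$ for every $j$. So $Y$ embeds in $\Omega$, and $\ext K$ is compact and totally disconnected.

An isolated point of $\ext K$ could be strictly separated from the convex hull of the remaining extreme points, and would have more than one unit normal. Hence $\ext K$ is a Cantor set. By part (a), the pattern of $K$ is $(1,2,n)$.
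\end{proof}

The Cantor sets that generate bodies with small faces are necessarily large in the metric sense. If $K=\conv X\subset\R^n$ is a convex body whose proper faces have dimension at most $m$, then by Carath\'eodory's theorem its boundary lies in a Lipschitz image of $X^{m+1}\times[0,1]^m$. The upper box dimension of $X$ is therefore at least $n/(m+1)-1$. Our theorems show that no such bound holds for topological dimension.

Theorem~\ref{thm:ext} identifies the dimensions that must occur when the extreme points form a Cantor set, but it does not list all the patterns of such sets. We do not know whether every pattern beginning with $1,2$ is possible, or whether the Cantor set in part (b) can be chosen on a sphere, like the fractals of \cite{RSY}.

\begin{thebibliography}{9}

\bibitem{Collier}
J.~B. Collier.
\newblock On the set of extreme points of a convex body.
\newblock {\em Proc. Amer. Math. Soc.}, 47:184--186, 1975.

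\bibitem{Ditor}
S.~Z. Ditor.
\newblock On a lemma of Milutin concerning averaging operators in continuous function spaces.
\newblock {\em Trans. Amer. Math. Soc.}, 149:443--452, 1970.

\bibitem{MaSun}
J.~Ma and D.~Sun.
\newblock Solution set dimensions in convex optimization and primal--polar facial signatures.
\newblock arXiv:2610.16901, 2026.

\bibitem{Rockafellar}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem{RSY}
V.~Roshchina, T.~Sang and D.~Yost.
\newblock Compact convex sets with prescribed facial dimensions.
\newblock arXiv:1610.02737, 2016.

\bibitem{RT}
V.~Roshchina and L.~Tun\c{c}el.
\newblock Everything is possible: constructing spectrahedra with prescribed facial dimensions.
\newblock {\em SIAM J. Optim.},
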